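# Undecidability of Greatest Enforceable Sub-specifications of Degree k ≥ 2 in Bisimilarity Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a nondeterministic plant and a deterministic specification, Sun, Lin and Chen compute the greatest deterministic sub-specification that is enforceable up to bisimilarity, provided that one is enforceable. This paper shows that "deterministic" cannot be relaxed to "of degree at most $k$", meaning at most $k$ successors per state and event, for any fixed $k\ge2$. When supervisors may be nondeterministic, as in their model, it is undecidable whether a greatest such sub-specification exists, and whether some such sub-specification retains the whole specification. When a greatest one exists, its size has no computable bound. This holds for one fully observing supervisor, three events, a one-state specification, and finite plants that exceed degree $k$ by a single transition. Consequently, for plants of degree at most $n$, these questions are decidable exactly when $k=1$ or $k\ge n$.

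## 1. Introduction

Bisimulation (Milner, 1989) preserves the branching of a system as well as its language. Bisimilarity control therefore asks more of a supervisor than the removal of strings. If the plant branches more than the specification, the supervisor has to make different plant states behave alike.

Zhou, Kumar and Jiang (2006) proved a small model theorem, by which the enforceability of a given nondeterministic specification is decidable. Takai (2019) gave an exponential-time test, and Zhou and Kumar (2011) treated deterministic supervisors. For deterministic specifications, Sun, Lin and Chen (2012) obtained a polynomial test. When it fails, they compute the supremal enforceable deterministic sub-specification in exponential time. Later work drops the restriction on branching and asks only that the specification simulate the supervised system. Maximally permissive supervisors can then be synthesized (Takai, 2021), also with nonblocking requirements (Li and Takai, 2023) or required events (Wang et al., 2026).

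Optimal synthesis is thus possible when nondeterminism is forbidden and when it is unrestricted. This paper settles the cases in between, which to our knowledge have not been studied. Fix $k\ge2$, allow nondeterministic supervisors, and consider the enforceable sub-specifications of degree at most $k$. First, we prove it undecidable whether one of them retains the whole specification, either up to simulation or up to language. Second, we prove it undecidable whether they have a greatest element, and show that the size of such an element has no computable bound. Third, our plants have degree $k+1$, which determines the boundary of decidability for all pairs of degrees.

Undecidability in finite-state synthesis usually comes from several agents with different observations (Peterson and Reif, 1979; Pnueli and Rosner, 1990). Our two-track encoding of Turing machines is borrowed from that setting. Its closest relatives are consensus games (Berwanger and van den Bogaard, 2015) and regular colorings of automatic graphs (Barceló, Figueira and Morvan, 2023). The new step is to force such an encoding on a single supervisor that sees every event, using only a bound on branching.

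Section 2 formulates the problems. Section 3 shows how a plant can test its supervisor. Section 4 encodes computations in labelled trees, and Section 5 gives tests that force such trees. Section 6 proves the main theorems, and Section 7 concludes.

## 2. Preliminary and Problem Formulation

### 2.1 Preliminary Results

An automaton is a tuple $G=(X,\Sigma,x_0,\alpha,X_m)$ with transition function $\alpha:X\times\Sigma\to2^X$ and marked states $X_m$. All automata are finite. The generated and marked languages are $L(G)$ and $L_m(G)$. The *degree* of $G$ is $\deg G=\max_{x,\sigma}|\alpha(x,\sigma)|$.

A simulation is a relation in which every transition of the left state is matched by an equally labelled transition of the right state, with related targets, and in which the right state is marked whenever the left one is. It is a bisimulation if its inverse is also a simulation. We write $\prec$ for "is simulated by" and $\cong$ for bisimilarity, applied to automata through their initial states.

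Let $\Sigma_{uc}\subseteq\Sigma$ be the uncontrollable events. A *supervisor* is a possibly nondeterministic automaton $S=(Y,\Sigma,y_0,\beta,Y_m)$ that enables all of $\Sigma_{uc}$ at every state. The supervised system $G\|S$ is the synchronous product, with marked states $X_m\times Y_m$. An automaton $R'$ is *enforceable* if $G\|S\cong R'$ for some supervisor $S$. This is the model of Sun, Lin and Chen (2012).

**Definition 1.** For a plant $G$ and a deterministic specification $R$, let
$$C_k(G,R)=\{R'\mid \deg R'\le k,\ R'\prec R,\ R'\text{ is enforceable}\}.$$
A member of $C_k(G,R)$ is *greatest* if it simulates every member.

The class studied by Sun, Lin and Chen is $C_1$. A greatest member is a supremal element that belongs to the class.

An automaton is *$k$-branching* if, for every reachable state and every event, the successors fall into at most $k$ bisimilarity classes. This property is invariant under bisimilarity. Taking the quotient shows that it holds exactly when the automaton is bisimilar to one of degree at most $k$.

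### 2.2 A Motivating Example

Let $t$ be uncontrollable and $c$ controllable, and let all states be marked. Let $R$ be the chain that reads $ttc$, and let $G$ be given by
$$x_0\xrightarrow{t}x_1,x_2,x_4,\qquad x_1\xrightarrow{t}x_3,\qquad x_2\xrightarrow{t}x_3,x_4,\qquad x_3\xrightarrow{c}x_4 .$$
Under any supervisor, the first $t$ leads both to a state that enables $t$ and to one that does not. Hence $C_1$ is empty. A deterministic supervisor that permits $ttc$ leaves three inequivalent successors of the initial state.

Now let the supervisor choose nondeterministically, at the second $t$, whether to enable $c$. Then $x_1$ and $x_2$ become bisimilar under control, and the supervised system is bisimilar to $G$ with $x_1$ deleted. That automaton belongs to $C_2$ and simulates $R$.

So extra branching at a later step can reduce the branching at an earlier one. The extra branching may itself exceed the bound and need a further repair. We show that there is no deciding whether all such repairs can be made together.

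### 2.3 Problem Formulation

The number $k$ is fixed. The input consists of $G$, $\Sigma_{uc}$ and a deterministic $R$.

**Problem 1:** Does some $R'\in C_k(G,R)$ satisfy $R\prec R'$?

**Problem 2:** Does some $R'\in C_k(G,R)$ satisfy $L(R')=L(R)$?

**Problem 3:** Does $C_k(G,R)$ have a greatest member?

**Problem 4:** If it does, how many states does a greatest member need?

## 3. Testing a Supervisor through Branching

This section constructs plants for which the degree bound imposes prescribed conditions on the supervisor. We first introduce a notation for these conditions.

A *process* over an alphabet $\Gamma$ is an automaton, taken up to bisimilarity, in which every state enables every letter. The set of processes reached from $p$ by the word $w$ is $p[w]$. The synchronous product is written $\otimes$. It is associative and commutative, and it is applied to sets elementwise. A process is *binary* if it is 2-branching.

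A regular language is identified with the deterministic process that marks it. We write $\mathbf 0=\emptyset$ and $\mathbf 1=\Gamma^*$. The following facts are used throughout, with $K$ a language.

- **(F1)** $(p\otimes q)[w]=p[w]\otimes q[w]$ and $L_m(p\otimes q)=L_m(p)\cap L_m(q)$.
- **(F2)** If $L_m(p)=\emptyset$, then $p=\mathbf 0$. If $L_m(p)\subseteq K$, then $K\otimes p=p$.
- **(F3)** If $p$ is binary, so is $K\otimes p$.

For the second part of (F2), the pairs $(K'\otimes p',p')$ with $L_m(p')\subseteq K'$ form a bisimulation. The other facts follow directly from the definitions.

**Definition 2.** A *test* is a triple $(\sigma,P,j)$, where $\sigma\in\Gamma$, $P$ is a set of one or two binary processes, and $j\in\{1,2\}$. Its *outcome* at a process $q$ is the set $P\otimes q[\sigma]$. The process $q$ *passes* the test if the outcome has at most $j$ elements.

A process $p$ is a *solution* of a finite set $T$ of tests if every process reachable from $p$, including $p$, passes every test. It is a *binary solution* if, in addition, $p$ and all members of these outcomes are binary.

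Let $\Sigma=\{t,a,c\}$ and $\Sigma_{uc}=\{t,a\}$. Let $R_0$ consist of one marked state with a loop for each event.

Write $T=\{\tau_1,\dots,\tau_n\}$ and $\Gamma=\{\sigma_{n+1},\dots,\sigma_m\}$. Encode words letter by letter with $\operatorname{code}(\sigma_i)=t^ia$, and put $i^+=\min(i+1,m)$.

**Definition 3.** For $k\ge2$, the plant $G_k(T)$ has initial state $x_0$ and the transitions below. Here $0\le i\le m$, $\tau\in T$, and $x$ ranges over the processes reachable from those occurring in tests.

| State | $t$-successors | $a$-successors | Enables $c$ |
|---|---|---|---|
| $\top$ | $\top$ | $\top$ | yes |
| $x_0$ | $U,\ D_0$ | $\top$ | yes |
| $U$ | $U$ (budget 1) | $U$ | yes |
| $D_i$ | $D_{i^+}$, and also $(\tau_{i+1},i+1)$ if $i<n$ | $D_0$ if $i>n$; otherwise $\top$ | no |
| $(\tau,i)$ | $(\tau,i^+)$ | $P\times\{0\}$ (budget $j$) if $i>n$ and $\tau=(\sigma_i,P,j)$; otherwise $\top$ | no |
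| $(x,i)$ | $(x,i^+)$ | $x[\sigma_i]\times\{0\}$ if $i>n$; otherwise $\top$ | iff $x$ is marked |

Every $c$-transition leads to $\top$. Every $t$- or $a$-entry has *budget* 2 unless stated otherwise.

There are also *dummy* states $\bot_0,\dots,\bot_{k-2}$, whose only transitions are $\bot_l\xrightarrow{t}\bot_{l-1}$ for $l\ge1$. An entry of budget $j$ receives the additional successors $\bot_l$ with $0\le l<k-j$. All states of the plant are marked.

For a process $p$, define a supervisor $S_p$ as follows. Its states $\top$ and $(q,i)$, with $q$ reachable from $p$, follow the first and last rows of the table, without dummies. Its initial state $y_0$ goes to $(p,0)$ on $t$, and to $\top$ on $a$ and $c$. All its states are marked.

**Proposition 1.** *Let $G=G_k(T)$.*

1. *If $p$ is a binary solution of $T$, then $G\|S_p$ is $k$-branching.*
2. *If $\mathbf 1\prec p$, then $R_0\prec G\|S_p$. Moreover, for each $s\in\Sigma^*$ there is $w\in\Gamma^*$ such that $s\in L(G\|S_p)$ for every process $p$ with $w\in L_m(p)$.*
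3. *If $G\|S$ is $k$-branching and $L(G\|S)=\Sigma^*$ for some supervisor $S$, then $T$ has a solution $p$ with $L_m(p)=\Gamma^*$.*

**Proof.** We may assume that all supervisor states are marked, since marking them preserves bisimilarity between states of $G\|S$. A dummy pair $(\bot_l,y)$ is then bisimilar to $\bot_l$. The dummies are pairwise inequivalent, and the non-dummy pairs are exactly those that enable $a$. At an entry of budget $j$, the bound $k$ therefore says exactly that the non-dummy successors form at most $j$ classes.

(1) The supervisor $S_p$ is deterministic on $t$ and $c$, and it has at most two successors on $a$. This settles every case except the $a$-entries $P\times\{0\}$ and $x[\sigma_i]\times\{0\}$.

In a reachable pair, each of the plant states $D_i$, $(\tau,i)$ and $(x,i)$ is accompanied by some $(q,i)$ with $q$ reachable from $p$. The class of $((x,i),(q,i))$ depends only on $i$ and $x\otimes q$, because agreement in these two data, together with agreement of dummies, gives a bisimulation.

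So the entry $P\times\{0\}$ yields at most $|P\otimes q[\sigma_i]|\le j$ non-dummy classes. The entry $x[\sigma_i]\times\{0\}$ yields at most $|(x\otimes q)[\sigma_i]|$. This number is at most 2, since $x\otimes q$ is reachable from a member of an outcome.

(2) The states $x_0,U,\top$ show that $R_0\prec G$. If $\mathbf 1\prec p$, then $y_0$, $\top$ and the states $(q,i)$ with $\mathbf 1\prec q$ show that $R_0\prec S_p$. Hence $R_0\prec G\|S_p$.

Since $L(G)=\Sigma^*$, a string $s$ can be refused only at its first $c$. Just before that event, $S_p$ is in $y_0$ or $\top$, or its set of possible states is $p[w]\times\{i\}$, with $w$ and $i$ determined by $s$. In the last case, $w\in L_m(p)$ means that one of these states enables $c$.

(3) To each state $z$ of $S$, and to each non-dummy state $z$ of $G\|S$, assign a process $\pi(z)$. It is marked iff $z$ enables $c$. Its $\sigma_i$-successors are the processes $\pi(z')$ for the non-dummy states $z'$ reached from $z$ by $t^ia$. Bisimilar states have the same image, and
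$$\pi(U,y)=\pi(y),\qquad \pi((x,0),y)=x\otimes\pi(y).\tag{1}$$

Write $y\approx y'$ if $(U,y)\cong(U,y')$. Suppose that $(U,y)$ is reachable. The budget 1 at $U$ and induction on $i$ show that all states in $\beta(y,t^i)$ are $\approx$-equivalent. Therefore
$$\pi(y)[\sigma_i]=\{\pi(y'')\mid y''\in\beta(y',a)\}\quad\text{for every }y'\in\beta(y,t^i).\tag{2}$$

A pair $(U,y)$ has a $t$-successor bisimilar to $\bot_{k-2}$, whereas a pair $(D_0,y')$ has none. The budget 2 at $x_0$ thus forces all $y\in\beta(y_0,t)$ to be $\approx$-equivalent. Let $p$ be their common image under $\pi$. Since $t\operatorname{code}(w)c\in L(S)$ for every $w$, we have $L_m(p)=\Gamma^*$.

Every $q\in p[w]$ equals $\pi(y)$ for some $y\in\beta(y_0,t\operatorname{code}(w))$. Both $(U,y)$ and $(D_0,y)$ are reachable. Given a test $\tau=(\sigma_i,P,j)$, choose $y'\in\beta(y,t^i)$. Then $((\tau,i),y')$ is reachable, so its non-dummy $a$-successors form at most $j$ classes. By (1) and (2), their images are exactly the members of $P\otimes q[\sigma_i]$. Hence $q$ passes $\tau$. ∎

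## 4. Labelled Trees for Turing Machines

This section expresses a computation first by clauses on a tree, and then by labels that must occur and must avoid each other.

### 4.1 Clauses on Two Tracks

Let $\mathcal M$ be a deterministic Turing machine started on a blank, one-way infinite tape. It never leaves the tape, and it accepts, rejects or runs forever.

Configurations are words over an alphabet $\Delta_0$ in which exactly one letter carries the head and the control state. Initial configurations may have any positive length. Write $\xi\vdash\eta$ if $|\xi|=|\eta|$ and $\eta$ follows from $\xi$ in one move. Let $W$ be the set of configurations reachable from initial ones. It contains a rejecting configuration iff $\mathcal M$ rejects. If $\mathcal M$ halts, then $W$ is regular, since it consists of finitely many words, each followed by arbitrarily many blanks.

Compute a complete deterministic automaton $\mathcal A$ over $\Delta_0^2$, with initial state $\theta_0$, whose state after reading $(\xi,\eta)$ tells which of the following hold:

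- $\xi$ is initial;
- $\xi\vdash\eta$;
- $\xi=\eta$;
- $\xi$ is rejecting.

The *variables* are the states of $\mathcal A$ and two further symbols $f_1,f_2$. Let $\Delta=\Delta_0\cup\{\#\}$. Choose a set $I$ of size $2^d$, $d\ge1$, that contains $\Delta$ and two new symbols $g^0,g^1$ for each variable $g$.

*Directions* are pairs $\mu=(\mu_1,\mu_2)\in I^2$, and *nodes* are words $\omega\in(I^2)^*$. The *$i$-th track* of a node is the word of its $i$-th components. Put $\sharp=(\#,\#)$.

**Definition 4.** A *model* assigns a bit $g(\omega)$ to each variable $g$ at each node $\omega$. The bit $f_i(\omega)$ must depend only on the $i$-th track of $\omega$, and the following clauses must hold at every $\omega$:

- $\theta_0(\omega\sharp)$;
- $\neg\theta(\omega)\vee\theta'(\omega\mu)$, for each transition $\theta\xrightarrow{\mu}\theta'$ of $\mathcal A$;
- $\neg\theta(\omega)\vee f_1(\omega)$, if $\theta$ tells that $\xi$ is initial;
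- $\neg\theta(\omega)\vee\neg f_1(\omega)\vee f_2(\omega)$, if $\theta$ tells that $\xi\vdash\eta$;
- $\neg\theta(\omega)\vee\neg f_2(\omega)\vee f_1(\omega)$, if $\theta$ tells that $\xi=\eta$;
- $\neg\theta(\omega)\vee\neg f_1(\omega)$, if $\theta$ tells that $\xi$ is rejecting.

A function on nodes is *regular* if a finite automaton with output computes it.

**Proposition 2.** *If $\mathcal M$ accepts, there is a regular model. If $\mathcal M$ rejects, there is no model.*

**Proof.** Suppose that $\mathcal M$ accepts. Set $\theta(\omega)=1$ iff $\omega$ ends in $\sharp$ followed by a word over $\Delta_0^2$ that leads $\mathcal A$ to $\theta$. Set $f_i(\omega)=1$ iff the $i$-th track lies in $I^*\#W$. This assignment is regular. It satisfies the clauses because $W$ contains the initial configurations, is closed under $\vdash$, and contains no rejecting configuration.

Conversely, take any model. The first two kinds of clauses make the state of $\mathcal A$ after $(\xi,\eta)$ true at the node $\sharp(\xi,\eta)$. Write $f_i(\xi)$ for the value of $f_i$ on the track $\#\xi$. Then $f_1(\xi)=1$ for initial $\xi$. If $f_1(\xi)=1$ and $\xi\vdash\eta$, then $f_2(\eta)=1$, and hence $f_1(\eta)=1$. So $f_1=1$ on $W$, and the last clause shows that $\mathcal M$ does not reject. ∎

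### 4.2 Labels and Conflicts

The next encoding resembles the usual reduction from satisfiability to list coloring. A variable records its value by occupying one of two children, and a clause needs a route that no variable occupies.

For a bit $\kappa$, put $\operatorname{reg}(g,\kappa)=(g^\kappa,g^\kappa)$. Every literal in Definition 4 has one of two forms, and we give it a *route* of length two:

- the literal $g(\omega)=\kappa$ has the route $\operatorname{reg}(g,1-\kappa)\,\sharp$;
- the literal $g(\omega\mu)=\kappa$, where $\mu\in\Delta^2$, has the route $\mu\operatorname{reg}(g,1-\kappa)$.

Define a finite set $E$ of *labels*, each with a *range* $\rho(e)$. The labels of range 1 are the variables, the symbols $\langle\mu\rangle$ for $\mu\in I^2$, and the symbols $\langle i,\gamma\rangle$ for $i\in\{1,2\}$ and $\gamma\in I$. The labels of range 2 are the clauses and the symbols $\langle\mu\nu\rangle$ for $\mu,\nu\in I^2$. Let
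$$E_i=\{f_i\}\cup\{\langle i,\gamma\rangle\mid\gamma\in I\}.$$

A *conflict* $(e,e',\delta)$, with $\delta\in\{0,1\}$, forbids a node carrying $e$ to have a descendant at distance $\delta$ carrying $e'$. The conflicts are:

- **(a)** $(\langle\mu\rangle,\langle\nu\rangle,0)$ for $\nu\ne\mu$, and $(\langle\mu\rangle,\langle i,\gamma\rangle,0)$ for $\gamma\ne\mu_i$;
- **(b)** $(\langle\mu'\rangle,\langle\mu\nu\rangle,0)$ for $\mu'\ne\nu$, and $(\langle\mu'\rangle,\langle\mu\nu\rangle,1)$ for $\mu'\ne\mu$;
- **(c)** $(\langle\mu\rangle,\theta,0)$ unless $\mu\in\{\operatorname{reg}(\theta,0),\operatorname{reg}(\theta,1)\}$, and $(\langle\mu\rangle,f_i,0)$ unless $\mu_i\in\{f_i^0,f_i^1\}$;
- **(d)** $(\langle\mu\nu\rangle,C,0)$ unless $\mu\nu$ is the route of a literal of the clause $C$;
- **(e)** $(g,C,0)$ and $(g,C,1)$ for every variable $g$ and clause $C$.

**Definition 5.** Consider a rooted tree whose nodes carry subsets of $E$. The *$i$-view* of a node is the bisimilarity class of its subtree, with unlabelled edges, after the labels outside $E_i$ are erased. The tree is *proper* if:

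- **(P1)** every node has at most $4^d$ children;
- **(P2)** for each $e\in E$, every node has a descendant at distance $\rho(e)$ carrying $e$;
- **(P3)** no conflict occurs;
- **(P4)** for $i=1,2$, the children of each node have at most $2^d$ different $i$-views.

A labelling of $(I^2)^*$ is *standard* if it is regular, satisfies (P2), and, for $i=1,2$, the labels from $E_i$ at a node depend only on its $i$-th track.

**Proposition 3.** *If there is a regular model, there is a standard labelling without conflicts. If there is a proper tree, there is a model.*

**Proof.** Given a regular model, place labels as follows, for all $\omega,\mu,\nu$:

- put $\langle\mu\rangle$, $\langle1,\mu_1\rangle$ and $\langle2,\mu_2\rangle$ on $\omega\mu$, and put $\langle\mu\nu\rangle$ on $\omega\mu\nu$;
- put each state $\theta$ on $\omega\operatorname{reg}(\theta,\theta(\omega))$;
- put $f_i$ on every $\omega\mu$ with $\mu_i=f_i^{\kappa}$, where $\kappa=f_i(\omega)$;
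- put each clause $C$ at the end of the route from $\omega$ of its first literal that is true at $\omega$.

This labelling is standard, and it avoids (a)–(d) by construction. Neither of the two nodes on the route of a true literal carries a variable, so it also avoids (e).

Now take a proper tree. By (P2), all $4^d$ labels $\langle\mu\rangle$ occur among the children of any node. By (a) and (P1), each child carries exactly one of them, and each occurs once. This identifies the tree with $(I^2)^*$. By (P2) and (b), the node $\omega\mu\nu$ carries $\langle\mu\nu\rangle$.

Fix $i$ and $\omega$. By (a), the child $\omega\mu$ can carry $\langle i,\gamma\rangle$ only if $\gamma=\mu_i$. All $2^d$ of these labels occur among the children, which gives $2^d$ different $i$-views. By (P4), there are no others. Hence every $\omega\mu$ carries $\langle i,\mu_i\rangle$, and children with the same $\mu_i$ have the same $i$-view. By induction on the depth, nodes with the same $i$-th track have the same $i$-view.

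Define $g(\omega)=1$ iff $\omega\operatorname{reg}(g,1)$ carries $g$. Then $f_i$ depends only on the $i$-th track. Moreover, $\omega\operatorname{reg}(g,g(\omega))$ always carries $g$. This follows from (P2) and (c), together with the preceding paragraph when $g=f_i$.

Finally, let $C$ be a clause and $\omega$ a node. By (P2) and (d), $C$ lies at the end of the route from $\omega$ of one of its literals. If that literal were false, its variable would lie on the route, contrary to (e). So $C$ holds at $\omega$. ∎

## 5. Tests That Force a Proper Tree

A solution must mark every word, whereas a proper tree must omit certain labels. The tests below reconcile these demands by forcing two branches. One branch can keep all words and is essentially deterministic, so it passes the conflict tests. The other must have $\mathbf 0$ as a successor at regular intervals. This uses up one of the two permitted elements of an outcome and makes the conflict tests effective there.

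### 5.1 The Tests

Let $\Gamma_0=E\cup\{a_1,a_2,b\}$ and $\Gamma=\Gamma_0\cup\{h,r_1,r_2\}$. One level of the tree corresponds to the word $B=a_1^da_2^db$, of length $\ell=2d+1$. Define the languages
$$H=\Gamma_0^*h,\qquad F=B^*\cup H,\qquad J=\Gamma^*\setminus\{h\},\qquad K_i=\{a_1,a_2,b\}^*(\{\epsilon\}\cup E_i).$$

In the following processes, a letter for which no transition is listed leads to $\mathbf 0$.

- For a set $P$ of processes, $r_2.P$ is the unmarked process whose set of $r_2$-successors is $P$.
- $Z$ is a cycle of $\ell$ states that reads $B$. Only its initial state is marked. Its last state has $\mathbf 0$ as a second $b$-successor.
- For $e\in E$ and $0\le o<\rho(e)$, the process $Z_{e,o}$ has states $(j,\phi)$, where $j$ is taken modulo $\rho(e)\ell$ and $\phi\in\{0,1\}$. It starts at $(o\ell,0)$, and $(j,\phi)$ is marked iff $\ell$ divides $j$. Put $\phi'=1$ if $j=0$, and $\phi'=\phi$ otherwise. The state $(j,\phi)$ reads the $(j+1)$-st letter of $B^{\rho(e)}$. If that letter is $a_1$ or $a_2$, the successors are $(j+1,\phi')$ and $(j+1,0)$. If it is $b$, they are $(j+1,\phi')$ and $\mathbf 0$. In addition, $(0,1)$ has the $e$-successor $\{\epsilon\}$.

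Both $(0,0)$ and $(0,1)$ have $B^{\rho(e)}e$ in their marked languages.

**Definition 6.** The set $T_{\mathcal M}$ consists of these tests:

- **(T1)** $(r_1,\{\mathbf 1\},1)$ and $(r_2,\{\mathbf 1\},2)$;
- **(T2)** $(r_1,\{r_2.\{F\},\ r_2.\{F,Z\}\},1)$;
- **(T3)** $(r_2,\{Z_{e,o}\},1)$, for all $e$ and $o$;
- **(T4)** $(\sigma,\{\mathbf 1,J\},2)$, for $\sigma\in\Gamma_0$;
- **(T5)** $(b,\{\mathbf 1,\mathbf 0\},2)$;
- **(T6)** $(a_{3-i},\{K_i\},1)$, for $i=1,2$;
- **(T7)** $(b,\{\{e\},\{B^\delta e'\}\},2)$, for every conflict $(e,e',\delta)$.

In (T7), the words $e$ and $B^\delta e'$ are always different.

### 5.2 From a Solution to a Tree

**Proposition 4.** *If $T_{\mathcal M}$ has a solution $p$ with $L_m(p)=\Gamma^*$, then there is a proper tree.*

**Proof.** *Step 1: there are two branches.* By (T1), $p[r_1]=\{p_1\}$ for some $p_1$, and $p_1[r_2]$ has at most two members. Their marked languages cover $\Gamma^*$. Test (T2) at $p$ gives
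$$Z\otimes p_1[r_2]\subseteq F\otimes p_1[r_2].\tag{3}$$
No process on the left marks a word of $H$. Since $H\subseteq F$, some $N\in p_1[r_2]$ marks no word of $H$. Thus $p_1[r_2]=\{M,N\}$ with $H\subseteq L_m(M)$. The process $F\otimes M$ cannot occur on the left of (3), so
$$Z\otimes M=Z\otimes N=F\otimes N.\tag{4}$$
Test (T3) at $p_1$ also gives $Z_{e,o}\otimes M=Z_{e,o}\otimes N$.

*Step 2: $M$ is deterministic on $\Gamma_0$.* We prove by induction that $J\otimes M[w]$ is a singleton for every $w\in\Gamma_0^*$. This is clear for $w=\epsilon$.

Assume it for $w$, and let $\sigma\in\Gamma_0$. Since $J[\sigma]=\{\mathbf 1\}$, the set $q[\sigma]=(J\otimes q)[\sigma]$ is the same for all $q\in M[w]$. It therefore equals $M[w\sigma]$. The outcome of (T4) at any such $q$ is
$$M[w\sigma]\ \cup\ (J\otimes M[w\sigma]).$$
Some member of the first set marks the word $h$, because $w\sigma h\in H$. No member of the second set does. As the union has at most two elements, the second set is a singleton.

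Since $\Gamma_0^*=\Gamma_0^*\otimes J$, it follows that $\Gamma_0^*\otimes M$ is deterministic. It is therefore the language $K=\Gamma_0^*\cap L_m(M)$.

*Step 3: equations for $N$.* Let $z$ be $Z$ or some $Z_{e,o}$. We know that $z\otimes M=z\otimes N$, that $L_m(M)\cup L_m(N)=\Gamma^*$, and that $L_m(z)\subseteq\Gamma_0^*$. Hence $L_m(z)\subseteq K$. By (F2),
$$z\otimes N=z\otimes M=z\otimes\Gamma_0^*\otimes M=z\otimes K=z.\tag{5}$$
Now (4) gives $F\otimes N=Z$. Multiplying by $B^*$ yields $B^*\otimes N=Z$.

*Step 4: the tree.* A *cell* of depth $n$ is a marked member of $N[B^n]$. The children of a cell $v$ are the marked members of $v[B]$. A cell *carries* $e$ if $e\in L_m(v)$.

For a cell $v$ of depth $n$, the process $B^*\otimes v$ is a marked member of $Z[B^n]\subseteq\{Z,\mathbf 0\}$. So it equals $Z$. Consequently, every $u\in v[a_1^da_2^d]$ has both a marked and an unmarked $b$-successor. By (T5), $u[b]\cup\{\mathbf 0\}$ has at most two elements. Hence
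$$u[b]=\{v',\mathbf 0\}\quad\text{for a child }v'\text{ of }v.\tag{6}$$
In particular, $B^\delta e\in L_m(v)$ iff a descendant of $v$ at distance $\delta$ carries $e$.

Unfold the child relation from a child of $N$. We check that the resulting tree is proper.

(P1) By (T4), each of the $2d$ letters $a_1,a_2$ gives at most two successors. Now apply (6).

(P2) Let $v$ be a cell of depth $n$, and choose $o$ with $o+n\equiv0\pmod{\rho(e)}$. Then
$$(0,0)\in Z_{e,o}[B^n]\subseteq\{(0,0),(0,1),\mathbf 0\}.$$
By (5), $(0,0)\otimes v$ belongs to $Z_{e,o}[B^n]$. It is marked, so it equals $(0,0)$ or $(0,1)$. In either case it marks $B^{\rho(e)}e$, and hence so does $v$.

(P3) Every node $v'$ of the tree occurs as in (6). Suppose that $v'$ marks both words $e$ and $B^\delta e'$ of a conflict. The outcome of (T7) at $u$ then contains processes with the three marked languages $\{e\}$, $\{B^\delta e'\}$ and $\emptyset$. This is impossible.

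(P4) We have $K_i[\sigma]=\{K_i\}$ for $\sigma\in\{a_1,a_2,b\}$. For reachable $q$, the process $K_i\otimes q$ thus has at most two $a_i$-successors by (T4), and one $a_{3-i}$-successor by (T6). So $(K_i\otimes v)[a_1^da_2^d]$ has at most $2^d$ members. By (6), each has exactly one marked $b$-successor. Hence $K_i\otimes v'$ takes at most $2^d$ values on the children $v'$ of $v$.

Two cells with the same value carry the same labels of $E_i$, and their children have the same set of values. Equality of values is therefore a bisimulation, and such cells have the same $i$-view. ∎

### 5.3 From a Labelling to a Solution

**Proposition 5.**

1. *If there is a standard labelling without conflicts, then $T_{\mathcal M}$ has a binary solution $p$ with $\mathbf 1\prec p$.*
2. *For every $\mathcal M$ and every $w\in\Gamma^*$, $T_{\mathcal M}$ has a binary solution that marks $w$.*

**Proof.** Start with any standard labelling, and identify $I$ with $\{0,1\}^d$. Define a process $N$ with states $(\omega,\zeta)$, where $\omega$ is a node and $\zeta$ is a bit string of length at most $2d$. Its initial state is $(\epsilon,\epsilon)$.

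- If $|\zeta|<2d$, the state has the successors $(\omega,\zeta0)$ and $(\omega,\zeta1)$. They are reached on $a_1$ if $|\zeta|<d$, and on $a_2$ otherwise.
- If $|\zeta|=2d$, then $\zeta$ is a direction, and the $b$-successors are $(\omega\zeta,\epsilon)$ and $\mathbf 0$.
- Among these states, exactly the $(\omega,\epsilon)$ are marked. Such a state has the $e$-successor $\{\epsilon\}$ for each label $e$ carried by $\omega$.

All remaining letters lead to $\mathbf 0$. Since the labelling is regular, this automaton has a finite bisimulation quotient.

Define two marked processes $p_0,p_1$ by
$$p_0[r_1]=p_1[r_1]=\{p_1\},\qquad p_1[r_2]=\{p_0,N\},$$
with all their other successor sets equal to $\{p_0\}$. Then $p_0$ is binary and $\mathbf 1\prec p_0$.

We first compute some products. For $K=(\Gamma_0\cup\{h\})^*$ we have $K\otimes p_0=K$. By (F2), $z\otimes p_0=z$ whenever $z$ is $F$, $Z$ or $Z_{e,o}$. Matching positions within $B$ gives $B^*\otimes N=Z\otimes N=Z$. Since $L_m(N)\subseteq\Gamma_0^*$, also $F\otimes N=B^*\otimes N=Z$.

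Next we show that $Z_{e,o}\otimes N=Z_{e,o}$. Let $w_0=\epsilon$. For $0<j<\rho(e)\ell$, let $w_j$ be $B^{\rho(e)}$ without its first $j$ letters. For $q=(\omega,\zeta)$ with $|\zeta|\equiv j\pmod\ell$, let $\chi_j(q)$ be 1 if $w_je\in L_m(q)$, and 0 otherwise. Relate
$$(j,\phi)\otimes q\quad\text{to}\quad(j,\ \phi\cdot\chi_j(q)).\tag{7}$$
The two sides have the same marking and the same $e$-successor.

Consider the maximum of $\chi_{j+1}(q')$ over the nonzero successors $q'$ of $q$ on the next letter of $B$. It equals $\chi_j(q)$ if $j\ne0$, and it equals 1 if $j=0$, by (P2). On $a_1$ or $a_2$, both sides of (7) therefore lead, up to the relation, to $(j+1,0)$. Both lead also to $(j+1,1)$ exactly when $j=0$ or $\phi\cdot\chi_j(q)=1$. On $b$, both lead to $\mathbf 0$ and to $(j+1,\phi\cdot\chi_j(q))$. So (7), together with the identity, is a bisimulation. It relates the initial states because their flag is 0.

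We now check (T1)–(T6) at the processes reachable from $p_0$.

Test (T1) holds by construction. By the products just computed, the outcome of (T2) is $\{r_2.\{F,Z\}\}$ or $\{\mathbf 0\}$, and the outcome of (T3) is $\{Z_{e,o}\}$ or $\{\mathbf 0\}$. These processes are binary. All other tests use only languages, so their outcomes are binary by (F3).

Tests (T4)–(T7) hold wherever the tested letter has a single successor. This leaves the states $(\omega,\zeta)$.

- (T4) holds because no process $q$ reachable from $N$ marks $h$, so that $J\otimes q=q$.
- (T5) holds because one of the two $b$-successors is $\mathbf 0$.
- (T6) holds because the labelling is standard. Indeed, $K_i\otimes(\omega,\zeta)$ depends only on the $i$-th track of $\omega$, on $|\zeta|$, and on the bits of $\zeta$ chosen on $a_i$.

(1) If the labelling has no conflicts, no state $(\omega,\epsilon)$ marks both words of a test (T7). At a state with two $b$-successors, the outcome then has at most one nonzero member. Hence $p_0$ is a binary solution.

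(2) Use the standard labelling in which every node carries every label, and let $p=\{w\}\otimes p_0$. This process is binary and marks $w$. Every process reachable from it has the form $K\otimes q$, where $|K|\le1$ and $q$ is reachable from $p_0$.

Let $K[\sigma]=\{K'\}$. The outcome of a test on $\sigma$ at $K\otimes q$ is its outcome at $q$ multiplied by $K'$. So (T1)–(T6) still hold, and all outcomes are binary. For (T7), the set $q[b]$ has at most one nonzero member, and $K'$ contains at most one of the two words. The outcome thus has at most one nonzero member. ∎

## 6. Greatest Sub-specifications of Bounded Degree

We can now answer Problems 1–4. Recall that the one-state specification $R_0$ permits every string over $\Sigma=\{t,a,c\}$, and that only $c$ is controllable.

**Theorem 1.** *From $k\ge2$ and a machine $\mathcal M$, one can compute a plant $G$ over $\Sigma$ with the following properties. All its states are marked. One state–event pair has $k+1$ successors, and all others have at most $k$. Moreover:*

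1. *If $\mathcal M$ accepts, some member of $C_k(G,R_0)$ simulates $R_0$.*
2. *If $\mathcal M$ rejects, no member of $C_k(G,R_0)$ generates $\Sigma^*$.*
3. *In every case, each string in $\Sigma^*$ is generated by some member of $C_k(G,R_0)$.*

**Proof.** Take $G=G_k(T_{\mathcal M})$. The entry for a test $(\sigma,P,j)$ has $|P|+k-j$ successors. This number is $k+1$ for (T2) and at most $k$ for the other tests. All other entries have at most $k$ successors, because the processes in the tests are binary.

Every automaton over $\Sigma$ is simulated by $R_0$. Up to bisimilarity, the members of $C_k(G,R_0)$ are therefore exactly the $k$-branching systems $G\|S$.

If $\mathcal M$ accepts, Propositions 2, 3 and 5(1) give a binary solution $p$ with $\mathbf 1\prec p$. Parts (1) and (2) of Proposition 1 then give the first claim.

If some member generates $\Sigma^*$, Propositions 1(3), 4 and 3 give a model. By Proposition 2, $\mathcal M$ does not reject.

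The third claim follows from Proposition 5(2) and parts (1) and (2) of Proposition 1. ∎

**Theorem 2.** *For every fixed $k\ge2$, Problems 1, 2 and 3 are undecidable, even for $R=R_0$ and plants of the form in Theorem 1. On the instances of this form that have a greatest member, no computable function of the number of plant states bounds the size of a smallest greatest member. The same holds for the size of a smallest supervisor enforcing one.*

**Proof.** If $\mathcal M$ accepts, the member in Theorem 1(1) generates $\Sigma^*$ and simulates every automaton over $\Sigma$. All three problems then have the answer yes.

If $\mathcal M$ rejects, Theorem 1(2) gives the answer no to Problems 1 and 2. By Theorem 1(3), a greatest member would generate $\Sigma^*$. So Problem 3 also has the answer no.

No decidable set contains all accepting machines and no rejecting machine (Rogers, 1967). Hence the three problems are undecidable.

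Suppose that supervisor size had a computable bound. Enumerate all supervisors $S$ within that bound, and check whether some $G\|S$ is $k$-branching and simulates $R_0$. This terminating procedure answers yes if $\mathcal M$ accepts and no if it rejects, which is impossible.

Finally, a computable bound on the size of a greatest member would give one on supervisor size, by the small model argument of Zhou, Kumar and Jiang (2006). Indeed, let $G\|S\cong R'$, where $R'$ has state set $Q'$. Merge the supervisor states that have the same set
$$\Phi(y)=\{(x,q)\in X\times Q'\mid(x,y)\cong q\},$$
keeping all their transitions and marking a class if one of its members is marked. Relating $(x,\Phi)$ to $q$ whenever $(x,q)\in\Phi$ gives a bisimulation. So the merged supervisor enforces $R'$ with at most $2^{|X||Q'|}$ states. ∎

The remaining degrees are covered by known methods, which gives a full classification.

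**Theorem 3.** *Fix $k,n\ge1$. For deterministic specifications and plants of degree at most $n$, each of Problems 1, 2 and 3 is decidable if and only if $k=1$ or $k\ge n$.*

**Proof.** Theorem 2 covers $2\le k<n$. In the other cases, it suffices to decide whether $C_k$ is empty and, if it is not, to compute a greatest member. Problems 1 and 2 can then be checked on that member. For $k=1$, this is Theorem 5 of Sun, Lin and Chen (2012), together with their reduction of $C_1$ to languages.

Let $k\ge n$. Compute the supremal prefix-closed sublanguage $K$ of $L(R)\cap L(G)$ that satisfies $K\Sigma_{uc}\cap L(G)\subseteq K$. It is effectively regular (Brandt et al., 1990). Every $R'\in C_k$ has $L(R')\subseteq K$, so $C_k$ is empty if $K$ is.

Otherwise, let $A$ be deterministic with $L(A)=K$ and $L_m(A)=K\cap L_m(R)$. Then $G\|A$ has degree at most $n$ and is simulated by $R$. It is enforced by $A$ with its missing uncontrollable transitions sent to a sink, since that sink is never reached in the product. Every $R'\in C_k$ satisfies $R'\prec G$ and $R'\prec A$, and hence $R'\prec G\|A$. So $G\|A$ is greatest. ∎

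**Remark 1.** Nondeterminism of the supervisor is essential to the undecidability of Problem 1. If $S$ is deterministic and $G\|S$ is simulation equivalent to $R$, then $S$ and $R$ make the same decisions wherever the plant offers an event or a marking. Hence $G\|S\cong G\|R$. For deterministic supervisors, it therefore suffices to check that $R\prec G$, that $L(R)$ is controllable, and that $G\|R$ is $k$-branching. These checks take polynomial time. The example in Section 2.2 shows that this restriction loses solutions.

## 7. Conclusion

The synthesis of greatest enforceable deterministic sub-specifications does not extend to any fixed degree $k\ge2$ when supervisors may be nondeterministic. A greatest sub-specification may fail to exist, its existence is undecidable, and its size has no computable bound. One can decide whether control can remove the nondeterminism of a plant without losing specified behavior, but not whether it can lower the degree from three to two. We leave open whether the least achievable degree can be approximated within a constant factor.
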